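# The cost of conditioning on a Gaussian functional regressor: pointwise rates and confidence regions for Hölder operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression with response and regressor in Hilbert spaces, when the operator $r$ lies in a given Hölder ball of any order $\beta>0$. The regressor has a density, bounded above and away from zero, with respect to a Gaussian measure with eigenvalues of order $j^{-2s-1}$. At almost every curve $\chi$ we determine two optimal rates for $r(\chi)$. If the risk is averaged over the regressors and the Gaussian measure is known, the minimax rate is $(\log n)^{-s\beta}$. If the regressors are held fixed, as in the residual bootstrap, the minimax rate for $\beta>1$ is the slower $(\log n)^{-s(2s\beta+1)/(2s+1)}$. The second rate is also the optimal diameter of confidence regions whose coverage is uniform over all laws of the regressor. It is attained by a ball for the whole response curve, computed by convex minimization without knowledge of the Gaussian measure. Given a bound on the error variance, this ball has finite-sample coverage for every design. We also find the rates at smoother target curves. At the centre of the Gaussian measure, the two rates differ exactly when $\beta>2$.

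**Key words and phrases:** Conditional inference, functional data, functional response, Gaussian measure, honest confidence region, minimax rate.

## 1. Introduction

Consider the model
$$\mathcal Y=r(\mathcal X)+\varepsilon, \tag{1.1}$$
in which $\mathcal X$ and $\mathcal Y$ are curves and $r$ is only assumed to be smooth. Given $n$ observations and a new curve $\chi$, one wants a small region that contains the curve $r(\chi)$ with prescribed probability.

Ferraty, Van Keilegom and Vieu (2010) approached this problem through the kernel estimator of Ferraty and Vieu (2006). They proved its asymptotic normality, justified two bootstrap schemes one component at a time, and obtained pseudo-confidence areas for a finite-dimensional projection of $r(\chi)$. Krebs (2018) established bootstrap consistency in the full response space. These results concern a fixed operator and rely on small ball conditions. They leave open how small a valid region can be.

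For Hölder smoothness at most one, pointwise rates are governed by small ball probabilities, and they are logarithmic for regressors such as Brownian motion (Mas, 2012; Chagny and Roche, 2016; Chowdhury and Chaudhuri, 2020). Local linear methods have been proposed to exploit more smoothness (Berlinet *et al.*, 2011; Ferraty and Nagy, 2022), but we know of no matching upper and lower bounds at a point for orders above one. Recent minimax results on operator learning deal with global losses: see Adcock *et al.* (2025) and Liu (2026) for finite smoothness, and Hoang *et al.* (2026) for holomorphic maps.

The bootstrap raises a second question. Both schemes of Ferraty *et al.* (2010) keep the observed regressors fixed, following the usual practice of conditioning on the design. In finite dimension, with a design density bounded above and below, this is harmless: local polynomials attain the rate of Stone (1980) both conditionally and unconditionally. Is it harmless when the regressors are curves?

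We answer both questions for regressors comparable to a Gaussian measure with polynomially decaying eigenvalues. Every increase in smoothness improves the optimal rate. Beyond Lipschitz smoothness, however, conditioning changes its exponent. For Brownian regressors, a typical target curve and $\beta>1$, the unconditional rate is $(\log n)^{-\beta/2}$ and the conditional rate is $(\log n)^{-(\beta+1)/4}$. Both are faster than the worst-case bias of any average with nonnegative weights, which is at least of order $(\log n)^{-1/2}$. The closest phenomenon known to us concerns average treatment effects in finite dimension (Armstrong and Kolesár, 2021).

Several ingredients have precedents. Choosing weights to minimize a bias bound plus a noise term goes back to Sacks and Ylvisaker (1978) and Donoho (1994); see also Armstrong and Kolesár (2018). Our task is to find the order of that minimum. We do so by adding noise and extrapolating backwards, as in Cook and Stefanski (1994) and in iterated bias correction (Koltchinskii and Zhilova, 2021), with a different step in each frequency block. The expansion is truncated in the manner of Smolyak (1963); Li and Zhang (2026) use a related block truncation of Taylor series. The lower bounds use functions vanishing on the design, a standard device in numerical analysis (e.g. Hinrichs *et al.*, 2014), and the resampling argument of Barber (2020).

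Section 2 fixes the setting and Section 3 constructs the region. Section 4 gives the conditional rate, and Section 5 shows that it also limits regions valid for all laws of the regressor. Section 6 gives the unconditional rate. Section 7 treats Brownian regressors and Section 8 concludes. The proofs are in the Appendix.

## 2. The functional background

The regressor takes values in a real separable Hilbert space $(\mathcal E,|\cdot|)$. The response takes values in a nonzero real separable Hilbert space $(\mathcal H,\|\cdot\|)$. We observe i.i.d. pairs $(\mathcal X_i,\mathcal Y_i)$, $1\le i\le n$, from (1.1), and call $\mathbf X=(\mathcal X_1,\dots,\mathcal X_n)$ the design. For some $\sigma>0$ and all $x$,
$$E(\varepsilon\mid\mathcal X=x)=0,\qquad E(\|\varepsilon\|^2\mid\mathcal X=x)\le\sigma^2. \tag{2.1}$$

Fix $\beta>0$ and $A>0$, and put $p=\lceil\beta\rceil-1$. The Hölder ball $\mathcal R(A)$ consists of the $p$ times Fréchet differentiable maps $r:\mathcal E\to\mathcal H$ such that, for all $x,x'$,
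$$\|r^{(k)}(x)\|\le A\quad(0\le k\le p),\qquad \|r^{(p)}(x)-r^{(p)}(x')\|\le A|x-x'|^{\beta-p}.$$
Multilinear maps carry the operator norm, and $T[y^k]$ stands for $T(y,\dots,y)$. We use the notation $\mathcal R(A)$ for real functions too.

The target $\chi\in\mathcal E$ is fixed. The conditional minimax risk is
$$\mathcal M_n(\mathbf X)=\inf_{\tilde r}\,\sup\,\big\{E\big(\|\tilde r-r(\chi)\|^2\mid\mathbf X\big)\big\}^{1/2}.$$
The infimum is over all estimators, and the supremum is over $r\in\mathcal R(A)$ and errors satisfying (2.1).

A region is a set $\mathcal C_n\subset\mathcal H$ computed from the sample, such that its diameter and the events $\{y\in\mathcal C_n\}$ are measurable. Write $\mathbb P_{Q,r}$ for probability when $\mathcal X$ has law $Q$ and the operator is $r$. For a given error law, a sequence of regions is *honest over a family $\mathcal P$* at level $1-\alpha$ if
$$\liminf_{n\to\infty}\ \inf_{Q\in\mathcal P}\ \inf_{r\in\mathcal R(A)}\mathbb P_{Q,r}\big(r(\chi)\in\mathcal C_n\big)\ge1-\alpha .$$
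Finally, $\mathcal P_K(P)$ is the family of laws whose density with respect to $P$ lies in $[1/K,K]$, and $\mathcal P_\infty(P)=\bigcup_{K\ge1}\mathcal P_K(P)$.

## 3. Construction of the confidence region

For $w\in\mathbb R^n$ define
$$B(w)=\sum_{k=1}^p\frac1{k!}\sup_{\|T\|\le1}\Big|\sum_{i=1}^n w_iT[(\mathcal X_i-\chi)^k]\Big|+\sum_{i=1}^n|w_i|\,|\mathcal X_i-\chi|^\beta,$$
where $T$ ranges over real $k$-linear forms on $\mathcal E$. Given $\varsigma>0$, let $\widehat w$ minimize
$$R(w)=A\,B(w)+\varsigma\Big(\sum_{i=1}^nw_i^2\Big)^{1/2}\qquad\text{subject to}\quad\sum_{i=1}^nw_i=1 .$$
On this hyperplane $R$ is coercive and strictly convex. Hence $\widehat w$ is unique, and it depends continuously on the design. Set
$$\widehat r(\chi)=\sum_{i=1}^n\widehat w_i\mathcal Y_i,\qquad \widehat{\mathcal C}_n=\{y\in\mathcal H:\|y-\widehat r(\chi)\|\le R(\widehat w)\}.$$

The weights may be negative. For $1<\beta\le2$,
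$$B(w)=\Big|\sum_iw_i(\mathcal X_i-\chi)\Big|+\sum_i|w_i|\,|\mathcal X_i-\chi|^\beta ,$$
so $\widehat w$ solves a second-order cone program involving only inner products of the curves. No basis, bandwidth or semi-metric has to be chosen.

**Proposition 1** *For every $n$, every design, every $r\in\mathcal R(A)$ and all errors satisfying (2.1),*
$$\mathbb P\big(r(\chi)\in\widehat{\mathcal C}_n\mid\mathbf X\big)\ge1-\sigma^2/\varsigma^2 .$$
*If $\varsigma\ge\sigma$, then also $E(\|\widehat r(\chi)-r(\chi)\|^2\mid\mathbf X)\le R(\widehat w)^2$.*

With $\varsigma=\sigma/\sqrt\alpha$, the region is therefore honest at level $1-\alpha$ over all laws on $\mathcal E$.

## 4. The optimal rate given the regressors

We use the following assumptions. The notation $a_j\asymp b_j$ means that $a_j/b_j$ is eventually bounded above and away from zero.

- **(C1)** $\mu$ is a centred Gaussian measure on $\mathcal E$. Its covariance has an orthonormal eigenbasis $(v_j)$ with positive nonincreasing eigenvalues $\lambda_j\asymp j^{-2s-1}$, for some $s>0$.

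- **(C2)** The law $P$ of $\mathcal X$ has a density $f$ with respect to $\mu$, and $\int(f^2+f^{-2})\,d\mu<\infty$.

- **(C3)** Let $\Pi_d$ be the orthogonal projection onto the span of $v_1,\dots,v_d$. For some $t\in[s,\infty]$, $|\chi-\Pi_d\chi|\asymp d^{-t}$. For $t=\infty$, this means decay faster than every power of $d$.

Almost every curve satisfies (C3) with $t=s$. Indeed, put $z_j=\langle\chi,v_j\rangle/\sqrt{\lambda_j}$. The strong law gives $\sum_{d<j\le2d}z_j^2\sim d$ for $\mu$-almost every $\chi$, and one sums over dyadic blocks. The curve $\chi=0$ has $t=\infty$.

Define
$$\kappa=\min\Big\{\frac t{2s+1},\frac{2s}{4s+1}\Big\},\qquad\gamma=\min\{s\beta,\ \kappa(2s\beta+1)\},\qquad\rho_n=(\log n)^{-\gamma}.$$

**Theorem 1** *Assume (C1)–(C3), and let $0<\varsigma=\varsigma_n\le n^{1/8}$ for large $n$. There are constants $c,C>0$ such that, on events of probability tending to one,*
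$$R(\widehat w)\le C\rho_n\qquad\text{and}\qquad c\rho_n\le\mathcal M_n(\mathbf X)\le C\rho_n .$$

The procedure attains this rate without knowing $\mu$, $f$, $s$ or $t$. If $\sigma$ is unknown, the choice $\varsigma=n^{1/8}$ keeps the rate and gives conditional coverage tending to one.

The next result shows that, at a typical curve, negative weights are needed as soon as $\beta>1$.

**Proposition 2** *Assume (C1)–(C3) with $t=s$, and let $W_n\ge1$ be nonrandom. There are $c>0$ and nonrandom $r_n\in\mathcal R(A)$ such that, with probability tending to one, every $w$ with $\sum_i|w_i|\le W_n$ satisfies*
$$\Big\|\sum_iw_ir_n(\mathcal X_i)-r_n(\chi)\Big\|\ge c\,(W_n^2\log n)^{-s}.$$

The case $W_n=1$ covers nearest neighbour averages and kernel estimators with a nonnegative kernel, however the bandwidth and semi-metric are selected.

## 5. Regions valid for all laws of the regressor

One might try to improve on $\rho_n$ by asking only for unconditional coverage. This fails if coverage must be uniform over the law of the regressor.

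**Theorem 2** *Assume (C1)–(C3). Let the errors be independent of the regressors, with a fixed nonzero centred Gaussian law. There is $c>0$ such that, if $(\mathcal C_n)$ is honest over $\mathcal P_\infty(P)$ at level $1-\alpha$, then for every $r_0\in\mathcal R(A/2)$,*
$$\liminf_{n\to\infty}\mathbb P_{P,r_0}\big(\operatorname{diam}\mathcal C_n\ge c\rho_n\big)\ge1-2\alpha .$$

For $\alpha<1/2$, the diameter of $\widehat{\mathcal C}_n$ is thus of optimal order among all such regions, whatever their shape or calibration. The bound holds at $r_0=0$, so these regions cannot shrink faster when the operator happens to be smoother than assumed.

## 6. The optimal rate on average over the regressors

We now fix a bound $K$ on the unknown density, which gives the analogue of Stone's model.

**Theorem 3** *Assume (C1) and (C3), with $\mu$ known, and fix $K\ge1$. Then*
$$\inf_{\tilde r}\ \sup\ \big\{E\|\tilde r-r(\chi)\|^2\big\}^{1/2}\asymp(\log n)^{-s\beta},$$
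*where the supremum is over $P\in\mathcal P_K(\mu)$, $r\in\mathcal R(A)$ and errors satisfying (2.1). Balls of radius $C\alpha^{-1/2}(\log n)^{-s\beta}$ can be honest over $\mathcal P_K(\mu)$ at level $1-\alpha$.*

*The lower bound on the risk also holds for each single known $P$ satisfying (C2). For any fixed error law, regions honest over $\{P\}$ at level $1-\alpha$ satisfy*
$$\liminf_{n\to\infty}\mathbb P_{P,0}\big(\operatorname{diam}\mathcal C_n\ge c(\log n)^{-s\beta}\big)\ge1-2\alpha .$$

The estimator fits a polynomial of slowly growing degree with Gaussian kernel weights, and then applies a linear extrapolation to the fit. The density needs no smoothness.

Comparing Theorems 1 and 3, conditioning changes the rate exactly when
$$\beta>\frac{\kappa}{s(1-2\kappa)} .$$
This threshold equals $1$ at almost every curve. It increases with $t$, and equals $2$ for all $t\ge2s(2s+1)/(4s+1)$. Knowledge of $\mu$ does not explain the gap, since the lower bound of Theorem 1 holds even when $P$ is known.

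**Remark 1** The sample curves are at mutual distances at least of order $h=(\log n)^{-s}$. Once they are fixed, an operator in the Hölder ball can take arbitrary values of order $h^\beta$ at each of them. Weights with $\sum|w_i|=W$ then have worst-case bias at least of order $Wh^\beta$. For $t=s$, Proposition 2 gives a second lower bound, of order $hW^{-2s}$. When $\beta>1$, balancing the two yields $\rho_n$. An operator fixed before the design is drawn cannot follow the signs of the weights in this way.

## 7. Brownian regressors

Let $\mathcal X$ be Brownian motion, viewed in $L^2[0,1]$. Then $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$ and $s=1/2$. The table gives the exponent of $1/\log n$ in the optimal rate.

| Problem | General $\beta$ | $\beta=1$ | $\beta=2$ | $\beta=3$ |
|---|---|---|---|---|
| Conditional, almost every $\chi$ | $\min\{\beta/2,(\beta+1)/4\}$ | $1/2$ | $3/4$ | $1$ |
| Conditional, $\chi=0$ | $\min\{\beta/2,(\beta+1)/3\}$ | $1/2$ | $1$ | $4/3$ |
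| Unconditional, either target | $\beta/2$ | $1/2$ | $1$ | $3/2$ |

The first two rows also hold for a diffusion started at zero, with unit diffusion coefficient and bounded measurable drift. Its Girsanov density has all positive and negative moments, so (C2) is satisfied.

## 8. Conclusions

For the designs considered here, the optimal size of a confidence region for the whole curve $r(\chi)$ is determined up to constants at every Hölder smoothness. It depends on the guarantee required. Coverage given the observed curves, or uniformly over their law, leads to $(\log n)^{-\gamma}$. Coverage on average, with bounded density relative to a known Gaussian measure, leads to $(\log n)^{-s\beta}$.

The rate results require polynomial eigenvalue decay and a target at least as regular as the sample paths. The regions require $\beta$ and $A$. We have not optimized constants, studied numerical performance, or addressed efficient computation for large $\beta$.

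## 9. Appendix: Proofs

Put $L=\log n$. Except in the proof of Proposition 1, $n$ and an auxiliary integer $m$ are large. Constants $c,C>0$ may change from line to line and do not depend on $n$, $m$ or $r$. The $\xi_j$ are independent standard normal variables. We often use that $E|G|^a\le C_a(E|G|^2)^{a/2}$ for every Gaussian element $G$ and every $a>0$.

Set $h=m^{-s}$, $I_0=\{1,\dots,m\}$ and $I_l=\{j:4^{l-1}m<j\le4^lm\}$ for $l\ge1$. Let $\mathbb K$ be the set of sequences $\mathbf k=(k_l)_{l\ge0}$ of nonnegative integers with $|\mathbf k|=\sum_lk_l\le p$. Write
$$\omega(\mathbf k)=\sum_llk_l,\qquad M_{\mathbf k}=\prod_l(4^lm)^{k_l}=m^{|\mathbf k|}4^{\omega(\mathbf k)} .$$
For $a\ge1$, at most $(\omega+1)^{a-1}$ sequences have $|\mathbf k|=a$ and $\omega(\mathbf k)=\omega$.

Summation over dyadic blocks in (C3) gives
$$\sum_{j\le d}z_j^2\le Cd^{\,2s+1-2u}\qquad\text{whenever } s\le u\le t\text{ and }u<s+\tfrac12 . \tag{9.1}$$

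Let $\ell_{a,\tau}$ be the density of $N(a,\tau)$ with respect to $N(0,1)$. For $0<\tau<8/7$, direct integration gives
$$E\ell_{a,\tau}(\xi_1)^8=\tau^{-7/2}(8-7\tau)^{-1/2}\exp\{28a^2/(8-7\tau)\}.$$
The logarithm of the prefactor vanishes to second order at $\tau=1$, and is $O(\log(1/\tau))$ near zero. Hence
$$\log E\ell_{a,\tau}(\xi_1)^8\le C(a^2+\tau-1-\log\tau)\qquad(0<\tau\le15/14). \tag{9.2}$$
We also have
$$\sup\ell_{a,\tau}=\tau^{-1/2}\exp\{a^2/(2-2\tau)\}\qquad(0<\tau<1). \tag{9.3}$$

**Proof of Proposition 1.** Taylor's formula gives
$$\Big\|r(x+y)-\sum_{k=0}^p\frac1{k!}r^{(k)}(x)[y^k]\Big\|\le A|y|^\beta. \tag{9.4}$$
For a unit vector $\theta\in\mathcal H$, the real form $\langle r^{(k)}(\chi)[\cdot],\theta\rangle$ has norm at most $A$. Using $\sum_i\widehat w_i=1$ and taking the supremum over $\theta$, we obtain
$$\Big\|\sum_i\widehat w_ir(\mathcal X_i)-r(\chi)\Big\|\le AB(\widehat w).$$
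The weights depend only on the design. So $\sum_i\widehat w_i\varepsilon_i$ is conditionally centred, with second moment at most $\sigma^2\sum_i\widehat w_i^2$. This gives the risk bound, and Markov's inequality gives the coverage. $\square$

The upper bound of Theorem 1 rests on the following construction.

**Lemma 1** *Assume (C1) and (C3). There are finitely many Gaussian laws $\nu_\iota$ on $\mathcal E$, and real numbers $a_\iota$ with sum one, such that:*

*(i) $\int|y|^2d\nu_\iota\le Ch^2$, and $\int|y-\Pi_Dy|^2d\nu_\iota\le CD^{-2s}$ for all $D\ge1$;*

*(ii) the translate of $\nu_\iota$ by $\chi$ has a $\mu$-density $g_\iota$ with $\|g_\iota\|_{L^8(\mu)}\le e^{Cm}$;*

*(iii) $h^\beta\sum_\iota|a_\iota|\le Cm^{-\gamma}$;*

*(iv) $\big|\sum_\iota a_\iota\int T[y^k]\,d\nu_\iota\big|\le Cm^{-\gamma}$ for $1\le k\le p$ and all real $k$-linear forms with $\|T\|\le1$.*

*Proof.* Put
$$t'=(2s+1)\kappa,\qquad\zeta=2s+1-2t',\qquad b=\frac{t'}\zeta=\frac{\kappa}{1-2\kappa}.$$
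Then $s\le t'\le t$, $0<\zeta\le1$ and $s\le b\le2s$. Let $d_l=\lceil(4^lm)^{1/\zeta}\rceil$. By (9.1),
$$\sum_{j\le d_l}z_j^2\le C4^lm. \tag{9.5}$$

Set $u_0=0$, $q_0=1$ and $G_0=(\lambda_m/(p+1))^{1/2}\sum_{j\in I_0}\xi_jv_j$. For $l\ge1$, set
$$u_l=(\Pi_{d_l}-\Pi_{d_{l-1}})\chi,\qquad q_l=14(p+1)2^l,\qquad G_l=\sum_{j\in I_l}\lambda_j^{1/2}\xi_jv_j .$$
With $\eta_l=(4^lm)^{-b}$, we have $|u_l|\le C\eta_l$ and $E|G_l|^2\le C(4^lm)^{-2s}\le C\eta_l$. The law $\pi_l$ of $q_l^{-1/2}G_l-q_l^{-1}u_l$ therefore satisfies
$$\Big|\int y\,d\pi_l\Big|\le C\frac{\eta_l}{q_l},\qquad\int|y|^a\,d\pi_l\le C\frac{\eta_l}{q_l}\quad(2\le a\le p). \tag{9.6}$$

In this proof, products of measures are convolutions, and $\pi^{\mathbf k}=\prod_l\pi_l^{k_l}$. Note that $\pi_l^{q_l}$ is the law of $G_l-u_l$. Let $\nu$ be the law of $\sum_{l\ge0}(G_l-u_l)$.

*Step 1: each $\nu\pi^{\mathbf k}$, $\mathbf k\in\mathbb K$, satisfies (i) and (ii).* This Gaussian law has independent coordinates and mean $-\sum_{l\ge1}(1+k_l/q_l)u_l$. The $j$th coordinate of the mean is zero for $j\le m$, and is always at most $2|\langle\chi,v_j\rangle|$ in modulus. The $j$th variance is $\tau_j\lambda_j$, where
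$$\tau_j=\frac{(1+k_0)\lambda_m}{(p+1)\lambda_j}\quad(j\in I_0),\qquad\tau_j=1+\frac{k_l}{q_l}\quad(j\in I_l,\ l\ge1).$$
These variances are at most $\lambda_m$ on $I_0$, and at most $2\lambda_j$ everywhere. This proves (i).

After translation by $\chi$, the mean is $\Pi_{d_0}\chi-\sum_{l\ge1}(k_l/q_l)u_l$. Only finitely many coordinates then have a law different from their law under $\mu$, and all $\tau_j\le15/14$. By (9.5), the squares of the standardized means sum to at most
$$Cm+C\sum_{l\ge1:\,k_l>0}4^{-l}4^lm\le Cm .$$
Each of the at most $p$ blocks with $l\ge1$ and $k_l>0$ contributes at most $m$ to $\sum_j(\tau_j-1-\log\tau_j)$. The block $I_0$ contributes at most
$$\sum_{j\le m}\{C+(2s+1)\log(m/j)\}\le Cm.$$
Now (9.2) gives (ii).

*Step 2: inversion on polynomials.* Put $\Delta_l=\pi_l-\delta_0$ and
$$c_{\mathbf k}=\prod_l\binom{-q_l}{k_l},\qquad\text{so that}\quad|c_{\mathbf k}|\le\prod_lq_l^{k_l}.$$
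Let $Q(y)=T[y^k]$ be as in (iv). To integrate $Q$ against $\nu\Delta_{l_1}\cdots\Delta_{l_a}$, expand $T[(y_0+\dots+y_a)^k]$ by multilinearity.

A term that omits some $y_i$, $i\ge1$, has integral zero, because $\Delta_{l_i}$ has total mass zero. In particular the whole integral vanishes when $a>p$, and this remains true if $\nu$ is replaced by another Gaussian law.

In every other term, each $\Delta_{l_i}$ can be replaced by $\pi_{l_i}$. We replace each variable occurring once by its mean, and bound the remaining variables by their norms. By (9.6),
$$\Big|c_{\mathbf k}\int Q\,d(\nu\Delta^{\mathbf k})\Big|\le C\prod_l\eta_l^{k_l}=CM_{\mathbf k}^{-b}. \tag{9.7}$$
These bounds are summable over $\mathbb K$.

For $J\ge0$, let $\nu^{(J)}$ be the law of $\sum_{l>J}(G_l-u_l)$, so that
$$\nu=\nu^{(J)}\prod_{l\le J}(\delta_0+\Delta_l)^{q_l}.$$
Let $\mathbb K_J$ consist of the $\mathbf k\in\mathbb K$ supported in $\{0,\dots,J\}$. By the binomial series, the polynomial
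$$\prod_{l\le J}(1+x_l)^{q_l}\sum_{\mathbf k\in\mathbb K_J}c_{\mathbf k}x^{\mathbf k}-1$$
contains only monomials of total degree above $p$. Substituting $\Delta_l$ for $x_l$ gives
$$\sum_{\mathbf k\in\mathbb K_J}c_{\mathbf k}\int Q\,d(\nu\Delta^{\mathbf k})=\int Q\,d\nu^{(J)} .$$
The right side tends to zero as $J\to\infty$. Thus
$$\sum_{\mathbf k\in\mathbb K}c_{\mathbf k}\int Q\,d(\nu\Delta^{\mathbf k})=0. \tag{9.8}$$

*Step 3: truncation.* The set
$$\mathbb K^*=\{\mathbf k\in\mathbb K:2^{\omega(\mathbf k)}h^\beta\le M_{\mathbf k}^{-b}\}$$
is finite and contains $\mathbf 0$. Expanding the differences $\Delta_l$, write
$$\sum_{\mathbf k\in\mathbb K^*}c_{\mathbf k}\,\nu\Delta^{\mathbf k}=\sum_\iota a_\iota\nu_\iota,$$
where each $\nu_\iota$ is one of the laws of Step 1. The total mass is one. The term indexed by $\mathbf k$ contributes at most $2^p|c_{\mathbf k}|\le C2^{\omega(\mathbf k)}$ to $\sum|a_\iota|$. Together with (9.7) and (9.8), this bounds the left sides of both (iii) and (iv) by a constant times
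$$\sum_{\mathbf k\in\mathbb K}\min\{2^{\omega(\mathbf k)}h^\beta,M_{\mathbf k}^{-b}\}\le m^{-s\beta}+\sum_{a=1}^p\sum_{\omega\ge0}(\omega+1)^{a-1}\min\{2^\omega m^{-s\beta},\,m^{-ba}4^{-b\omega}\}.$$

For given $a$, the two entries of the last minimum agree at a real number $\omega_a=O(\log m)$. Since $b/(1+2b)=\kappa$, their common value is $m^{-\kappa(2s\beta+a)}$. The minimum decays geometrically on both sides of $\omega_a$. The inner sum is therefore at most
$$C(\log m)^{a-1}m^{-\kappa(2s\beta+a)}\le Cm^{-\kappa(2s\beta+1)} .$$
This proves (iii) and (iv). $\square$

The next lemma supplies the lower bounds.

**Lemma 2** *Assume (C1)–(C3).*

*(a) There is a nonrandom real $\phi_0\in\mathcal R(A/2)$ with $\phi_0(\chi)\ge cL^{-s\beta}$ and $P(\phi_0\ne0)\le Cn^{-7}$.*

*(b) Let $U_1,\dots,U_N$ be independent with law $P$, where $N\le n^3$. On an event of probability tending to one, there is a real $\phi\in\mathcal R(A/2)$ with $\phi(U_i)=0$ for all $i$ and $|\phi(\chi)|\ge c\rho_n$.*

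*Proof.* By (C2) and the Cauchy–Schwarz inequality, $P(S)\le C\mu(S)^{1/2}$ for every Borel set $S$.

Let $d_*=\lceil14L\rceil$ and $\delta^2=e^{-3}d_*\lambda_{d_*}$, so that $\delta\asymp L^{-s}$. Under $\mu$, the first $d_*$ coordinates have Lebesgue density at most $(2\pi\lambda_{d_*})^{-d_*/2}$. A ball of radius $\delta$ in $\mathbb R^{d_*}$ has volume at most $(2\pi e\delta^2/d_*)^{d_*/2}$. Hence every ball of radius $\delta$ in $\mathcal E$ has $\mu$-measure at most $e^{-d_*}$, and $P$-measure at most $Cn^{-7}$. With probability $1-O(1/n)$, the points $U_0=\chi,U_1,\dots,U_N$ are therefore more than $\delta$ apart.

Let $\psi(x)$ be a smooth function of $|x|^2$, equal to one at $0$ and zero for $|x|\ge1/3$. Put $\psi_i(x)=\psi((x-U_i)/\delta)$. On the above event these functions have disjoint supports. If $|a_i|\le\delta^\beta$, the $k$th derivative of $\sum_ia_i\psi_i$ is bounded by $C\delta^{\beta-k}$ for $k\le p+1$. The increment of its $p$th derivative between $x$ and $x'$ is then at most
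$$C\delta^{\beta-p}\min\{1,|x-x'|/\delta\}\le C|x-x'|^{\beta-p}.$$
Consequently,
$$\max_i|a_i|\le CL^{-s\beta}\quad\Longrightarrow\quad\sum_ia_i\psi_i\in\mathcal R(C'), \tag{9.9}$$
with $C'$ independent of $N$. Taking $\phi_0=c\delta^\beta\psi_0$ proves (a). It also proves (b) when $\gamma=s\beta$.

Suppose now that $\gamma<s\beta$. It suffices to find $F\in\mathcal R(C)$ such that $|F(\chi)|\ge c\rho_n$ and, with probability tending to one, $\max_{i\ge1}|F(U_i)|\le CL^{-s\beta}$. By (9.9), a small constant multiple of
$$F-\sum_{i=1}^NF(U_i)\psi_i$$
then has the required properties. Fix a smooth compactly supported function $\Theta$ on $\mathbb R$ with $|\Theta(u)|\le|u|$, and $\Theta(u)=u$ on $[-1,1]$.

*Case 1: $\kappa=t/(2s+1)$.* For large $d$, let $\vartheta_d$ be the unit vector in the direction of $\chi-\Pi_d\chi$, and put $F_d(x)=\Theta(\langle x,\vartheta_d\rangle)$. Then $F_d\in\mathcal R(C)$ uniformly in $d$. Under $\mu$, the variable $\langle x,\vartheta_d\rangle$ is centred normal with variance at most $\lambda_d$. Thus
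$$F_d(\chi)\asymp d^{-t},\qquad P\big(|F_d|>4\sqrt{\lambda_dL}\big)\le Cn^{-4}. \tag{9.10}$$
Choose $d=\lceil L^{(2s\beta+1)/(2s+1)}\rceil$. Then $\sqrt{\lambda_dL}\le CL^{-s\beta}$ and $d^{-t}\asymp\rho_n$. A union bound shows that $F=F_d$ is suitable.

*Case 2: $\kappa=2s/(4s+1)$.* Here $t>s$, and $\gamma<s\beta$ implies $\beta>2$. Take $d=\lceil L^{(2s\beta+1)/(4s+1)}\rceil\ge L$ and
$$F(x)=\Theta\Big(|x-\Pi_dx|^2-\sum_{j>d}\lambda_j\Big).$$
On the support of $F$, the norm $|x-\Pi_dx|$ is bounded uniformly in $d$, so $F\in\mathcal R(C)$. Since $t>s$, we have $|F(\chi)|\asymp d^{-2s}\asymp\rho_n$.

Lemma 1 of Laurent and Massart (2000), extended to series by a limit, states that for $u>0$,
$$\Big|\sum_{j>d}\lambda_j(\xi_j^2-1)\Big|\le2\Big(u\sum_{j>d}\lambda_j^2\Big)^{1/2}+2u\lambda_{d+1}$$
with probability at least $1-2e^{-u}$. For $u=8L$, the right side is at most $C\sqrt L\,d^{-2s-1/2}\le CL^{-s\beta}$. Hence $P(|F|>CL^{-s\beta})\le Cn^{-4}$, and a union bound finishes the proof. $\square$

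**Proof of Theorem 1.** Apply Lemma 1 with $m=\lfloor c_0L\rfloor$. Put $g=\sum a_\iota g_\iota$ and $\bar g=\sum|a_\iota|g_\iota$. By (ii) and (iii), we can fix $c_0>0$ so small that $\|\bar g\|_{L^8(\mu)}\le n^{1/8}$ for large $n$. Consider the weights
$$w_i=\frac{g(\mathcal X_i)}{nf(\mathcal X_i)} .$$
They serve only to bound the minimum of $R$, so they may depend on $\mu$ and $f$.

Let $D=\lceil m^\beta\rceil$, and write $y=x-\chi$ and $y_j=\langle y,v_j\rangle$. Consider the functions
$$g,\qquad g\,y_{j_1}\cdots y_{j_k},\qquad\bar g\,|y|^\beta,\qquad\bar g\,|y|^{k-1}|y-\Pi_Dy|,$$
for $1\le k\le p$ and $j_1,\dots,j_k\le D$. Their number is bounded by a power of $L$.

For each such function $F$, the average $n^{-1}\sum_iF(\mathcal X_i)/f(\mathcal X_i)$ has mean $\int F\,d\mu$. By Hölder's inequality with exponents $4,4,2$, its variance is at most
$$n^{-1}\int F^2f^{-1}d\mu\le Cn^{-1}\|\bar g\|_{L^8(\mu)}^2\|f^{-1}\|_{L^2(\mu)}\le Cn^{-3/4}.$$
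The same bound holds for $E\sum_iw_i^2$. So, with probability tending to one, all these averages are within $n^{-1/4}$ of their means, and $(\sum_iw_i^2)^{1/2}\le n^{-1/4}$. We work on this event.

First, $\sum_iw_i\ge1/2$. Next, (i) and (iii) give
$$\sum_i|w_i|\,|\mathcal X_i-\chi|^\beta\le Ch^\beta\sum|a_\iota|+n^{-1/4}\le C\rho_n .$$
Finally, let $T$ be a $k$-linear form with $\|T\|\le1$. Its coefficients in the basis $(v_j)$ have modulus at most one, and
$$|T[y^k]-T[(\Pi_Dy)^k]|\le k|y|^{k-1}|y-\Pi_Dy| .$$
Using (i), (iii) and $D^{-s}\le h^\beta$, we obtain, simultaneously for all such $T$,
$$\Big|\sum_iw_iT[(\mathcal X_i-\chi)^k]-\int g\,T[y^k]\,d\mu\Big|\le CD^kn^{-1/4}+CD^{-s}\sum|a_\iota|\le C\rho_n .$$
By (iv), the integral is itself at most $C\rho_n$ in modulus.

It follows that $R(w)\le C\rho_n+n^{-1/8}$. Dividing $w$ by $\sum_iw_i$ gives a feasible vector and at most doubles $R$. Hence $R(\widehat w)\le C\rho_n$. Proposition 1 with $\varsigma=\sigma$ now yields $\mathcal M_n(\mathbf X)\le C\rho_n$.

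For the lower bound, apply Lemma 2(b) to the design, and fix a unit vector $\theta\in\mathcal H$. The operators $\phi\theta$ and $-\phi\theta$ give the same conditional law to the responses. Their values at $\chi$ are $2|\phi(\chi)|$ apart, so $\mathcal M_n(\mathbf X)\ge|\phi(\chi)|\ge c\rho_n$. $\square$

**Proof of Proposition 2.** The bounds (9.10) hold for all large $d$, whatever the value of $\beta$. Take $d=\lceil C_1W_n^2L\rceil$. With probability tending to one, all admissible weights satisfy
$$\Big|\sum_iw_iF_d(\mathcal X_i)\Big|\le4W_n\sqrt{\lambda_dL}\le CC_1^{-1/2}d^{-s}.$$
For a large enough constant $C_1$, this is at most $F_d(\chi)/2$. Take $r_n=cF_d\theta$ with $\theta\in\mathcal H$ a unit vector. $\square$

**Proof of Theorem 2.** Let $\theta$ be a unit eigenvector of the error covariance, with eigenvalue $\sigma_1^2>0$. Partition $\mathcal E$ into countably many Borel cells of diameter at most $n^{-1/\min(\beta,1)}$. Draw $U=(U_1,\dots,U_N)$ from $P^N$, with $N=n^3$, and let $S_i$ be the cell containing $U_i$. Almost surely all the $S_i$ have positive probability. Define
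$$Q_U=\frac1N\sum_{i=1}^NP(\cdot\mid S_i).$$

The law $(1-n^{-2})Q_U+n^{-2}P$ belongs to $\mathcal P_\infty(P)$. Replacing it by $Q_U$ changes the law of the sample by at most $1/n$ in total variation. Coverage under $Q_U$ is therefore at least $1-\alpha-o(1)$, uniformly in $U$ and in $r\in\mathcal R(A)$.

Fix $U$ in the event of Lemma 2(b), and let $r_1=r_0+\phi\theta\in\mathcal R(A)$. On each $S_i$ we have $|\phi|\le A/n$. So the Kullback–Leibler divergence between $\mathbb P_{Q_U,r_0}$ and $\mathbb P_{Q_U,r_1}$ is at most $A^2/(2\sigma_1^2n)$. By Pinsker's inequality, under $\mathbb P_{Q_U,r_0}$ the region contains both $r_0(\chi)$ and $r_1(\chi)$ with probability at least $1-2\alpha-o(1)$. Averaging over $U$ gives
$$E_U\,\mathbb P_{Q_U,r_0}(\operatorname{diam}\mathcal C_n\ge c\rho_n)\ge1-2\alpha-o(1).$$

A sample from $Q_U$ can be generated by drawing $n$ independent uniform indices in $\{1,\dots,N\}$, and then a point from each corresponding cell. The indices are distinct with probability at least $1-1/n$. Given distinct indices, and after integrating out $U$, the points are independent with law $P$. Hence $E_U\mathbb P_{Q_U,r_0}$ is within $1/n$ of $\mathbb P_{P,r_0}$ in total variation, and the result follows. $\square$

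**Proof of Theorem 3.** We begin with the lower bounds. Take $\phi_0$ from Lemma 2(a) and a unit vector $\theta\in\mathcal H$. Using the same regressors and errors, the samples generated by $r=0$ and $r=\phi_0\theta$ coincide with probability $1-O(n^{-6})$. The two values at $\chi$ are at least $cL^{-s\beta}$ apart, which bounds the risk from below. Under $r=0$, an honest region contains both values with probability at least $1-2\alpha-o(1)$, which gives the bound on the diameter.

For the upper bound, let $m=\lfloor c_0L\rfloor$, with $c_0$ chosen in Step 3. Put $(\tilde\lambda_j,\tilde z_j)=(\lambda_m/2,0)$ for $j\le m$, and $(\tilde\lambda_j,\tilde z_j)=(\lambda_j,z_j)$ for $j>m$. Define
$$Z_l=\sum_{j\in I_l}\tilde\lambda_j^{1/2}(\xi_j-\tilde z_j)v_j,\qquad X'=\chi+\sum_{l\ge0}Z_l=\Pi_m\chi+\sum_j\tilde\lambda_j^{1/2}\xi_jv_j .$$
Then
$$E|Z_l|^2\le C(4^lm)^{-2s},\qquad\sum_j\tilde\lambda_j\le Ch^2,\qquad\max_j\tilde\lambda_j\le Ch^2/m. \tag{9.11}$$

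Let $\nu'$ be the law of $X'$, and let $\Psi=d\nu'/d\mu$. By (9.3), and (9.1) with $u=s$,
$$\sup\Psi\le\exp\sum_{j\le m}\{z_j^2+\tfrac12\log(2\lambda_j/\lambda_m)\}\le e^{Cm}.$$
We regard the $\xi_j$ as affine functions of $X'$, and write $\|\cdot\|_2$ for the norm of $L^2(\nu')$.

*Step 1: an extrapolation formula.* We construct a real function $H$, not depending on $r$, such that
$$\Big\|\int rH\,d\nu'-r(\chi)\Big\|\le Ch^\beta,\qquad\|H\|_2\le Cm^{\beta/2+1/4}, \tag{9.12}$$
with $H=1$ when $\beta\le1$.

Apply (9.4) at $x=X'$ with $y=-\sum_lZ_l$, expand, and take expectations. This gives
$$\Big\|r(\chi)-\sum_{\mathbf k\in\mathbb K}\frac{(-1)^{|\mathbf k|}}{\mathbf k!}J_{\mathbf k}\Big\|\le Ch^\beta,\qquad J_{\mathbf k}=E\,r^{(|\mathbf k|)}(X')[Z^{\mathbf k}],$$
where $Z^{\mathbf k}$ lists each $Z_l$ exactly $k_l$ times. By (9.11), $\|J_{\mathbf k}\|\le CM_{\mathbf k}^{-s}$.

Keep the indices with $M_{\mathbf k}\le m^{\beta+1/4}$. There are $O((\log m)^p)$ of them. With $s'=s\beta/(\beta+1/4)<s$, the other indices contribute at most
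$$Cm^{-s'(\beta+1/4)}\sum_{\mathbf k\in\mathbb K}M_{\mathbf k}^{-(s-s')}\le Ch^\beta .$$

Now $J_{\mathbf k}$ is the mixed derivative of order $\mathbf k$ of $Er(\chi+\sum_ly_lZ_l)$ in the real variables $y_l$, evaluated where all $y_l=1$. Multiplying $Z_l$ by $y$ amounts to giving each $\xi_j$, $j\in I_l$, the law $N((1-y)\tilde z_j,y^2)$. With $u=1/y-1$, the likelihood ratio of that coordinate is
$$(1+u)\exp\{-u\xi_j(\xi_j-\tilde z_j)-u^2(\xi_j-\tilde z_j)^2/2\}.$$
Its $i$th derivative in $y$ at $1$ is a polynomial in $(\xi_j,\tilde z_j)$, of degree at most $i$ in $\tilde z_j$. For $1\le i\le p$, it has mean zero and second moment at most $C(1+\tilde z_j^2)^i$.

Let $H_{l,a}$ be the $a$th derivative at $1$ of the product of these ratios over $j\in I_l$, where $a\le p$. In Leibniz's formula, terms involving different sets of coordinates are orthogonal, and each set occurs in a bounded number of terms. Therefore
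$$\|H_{l,a}\|_2^2\le C\Big\{\sum_{j\in I_l}(1+\tilde z_j^2)\Big\}^a\le C(4^lm)^a .$$

Since $r$ is bounded, we may differentiate under the integral. This gives $J_{\mathbf k}=\int rH_{\mathbf k}\,d\nu'$, with $H_{\mathbf k}=\prod_{l:k_l>0}H_{l,k_l}$. By independence of the blocks, $\|H_{\mathbf k}\|_2\le CM_{\mathbf k}^{1/2}$. The sum $H$ of $(-1)^{|\mathbf k|}H_{\mathbf k}/\mathbf k!$ over the retained indices satisfies (9.12).

*Step 2: polynomial approximation of real functions.* Let
$$q=\lfloor m/\log m\rfloor,\qquad D=\lceil m^{\beta+(\beta+1)/(2s)}\rceil .$$
Let $V$ be the space of polynomials of degree at most $q$ in $\xi_1,\dots,\xi_D$. Its dimension is at most $(D+1)^q\le e^{Cm}$. We claim that every real $\phi\in\mathcal R(A)$ satisfies
$$\|H\|_2\,\inf_{v\in V}\|\phi-v\|_2\le Ch^\beta. \tag{9.13}$$
For $\beta\le1$, it suffices to take $v=\phi(\chi)$.

Let $\beta>1$, and put $F(\xi_1,\dots,\xi_D)=\phi(\Pi_DX')$. As $\phi$ is Lipschitz,
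$$\|\phi-F\|_2\le CD^{-s}\le Ch^\beta m^{-(\beta+1)/2}.$$
For a real $p$-linear form $T$, Bessel's inequality in one argument and (9.11) give
$$\sum_{j_1,\dots,j_p}\tilde\lambda_{j_1}\cdots\tilde\lambda_{j_p}T(v_{j_1},\dots,v_{j_p})^2\le Cm^{-1}h^{2p}\|T\|^2 .$$

Let $\xi,\xi'$ be jointly Gaussian standard vectors in $\mathbb R^D$ with cross-covariance $\varrho I$, where $\varrho=1-1/q$. The corresponding points $\Pi_DX'$ have mean squared distance at most $Ch^2/q$. Apply the last inequality to the increment of $\phi^{(p)}$ between these points. By Jensen's inequality,
$$E|\nabla^pF(\xi)-\nabla^pF(\xi')|^2\le Cm^{-1}h^{2p}(h^2/q)^{\beta-p},$$
where the norm on the left is the Euclidean norm of the array of partial derivatives.

Let $F=\sum_kF_k$ be the decomposition of $F$ into Hermite components of degree $k$. The left side equals
$$2\sum_{k\ge p}\frac{k!}{(k-p)!}(1-\varrho^{k-p})\|F_k\|_2^2\ \ge\ cq^p\sum_{k>q}\|F_k\|_2^2 .$$
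Hence $\inf_{v\in V}\|\phi-v\|_2\le Ch^\beta q^{-\beta/2}m^{-1/2}$. By (9.12), the left side of (9.13) is at most $Ch^\beta m^{-1/4}(\log m)^{\beta/2}$. This proves the claim.

*Step 3: the estimator.* We use weighted least squares in a Hermite basis; see Adcock *et al.* (2026) for Hermite approximation under integrated loss. Let $\Phi$ be the vector of normalized Hermite products that forms an orthonormal basis of $V$. Put $\mathbf a=\int H\Phi\,d\nu'$ and
$$\widehat\Sigma=\frac1n\sum_i\Psi(\mathcal X_i)\Phi(\mathcal X_i)\Phi(\mathcal X_i)^\top,\qquad\widehat S=\frac1n\sum_i\Psi(\mathcal X_i)\Phi(\mathcal X_i)\mathcal Y_i\in\mathcal H^{\dim V}.$$
Let $\tilde r$ be the projection of $\mathbf a^\top\widehat\Sigma^{-1}\widehat S$ onto the centred ball of radius $A$ in $\mathcal H$. Set $\tilde r=0$ if $\widehat\Sigma$ is singular.

Let $f\in[1/K,K]$ be the density of $P$. The means of $\widehat\Sigma$ and $\widehat S$ are
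$$\Sigma=\int\Phi\Phi^\top f\,d\nu'\succeq K^{-1}I,\qquad S=\int\Phi\,rf\,d\nu' .$$
Bessel's inequality gives $\|S\|\le KA$ and $|\mathbf a|\le\|H\|_2$. By Gaussian hypercontractivity (see Bogachev, 1998), each entry of $\Phi$ has $L^4(\nu')$ norm at most $3^{q/2}$. With the bounds on $\Psi$ and $\dim V$, this yields
$$E\|\widehat\Sigma-\Sigma\|_{HS}^2+E\|\widehat S-S\|^2\le e^{Cm}/n ,$$
where $C$ does not depend on $c_0$.

Fix $c_0$ so that $e^{Cm}\le n^{1/6}$. Outside an event of probability at most $n^{-1/6}$, both deviations are at most $n^{-1/3}$. Then $\widehat\Sigma\succeq(2K)^{-1}I$, and
$$\|\mathbf a^\top\widehat\Sigma^{-1}\widehat S-\mathbf a^\top\Sigma^{-1}S\|\le C\|H\|_2\,n^{-1/3}\le Ch^\beta. \tag{9.14}$$

Put $r^*=\Phi^\top\Sigma^{-1}S$, so that $\mathbf a^\top\Sigma^{-1}S=\int r^*H\,d\nu'$. For a unit vector $\theta\in\mathcal H$, the function $\langle r^*,\theta\rangle$ is the projection of $\phi=\langle r,\theta\rangle$ onto $V$ in $L^2(f\nu')$. By the bounds on $f$ and (9.13),
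$$\Big|\int\langle r^*-r,\theta\rangle H\,d\nu'\Big|\le K\|H\|_2\inf_{v\in V}\|\phi-v\|_2\le Ch^\beta .$$
Take the supremum over $\theta$ and combine it with (9.12) and (9.14). The final projection cannot increase the distance to $r(\chi)$, so
$$E\|\tilde r-r(\chi)\|^2\le Ch^{2\beta}+4A^2n^{-1/6}\le CL^{-2s\beta},$$
uniformly over the model. Markov's inequality gives the honest balls. $\square$
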